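\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\led}{\stackrel{\mathcal D}{\leqslant}}
\newcommand{\cM}{\mathcal M}
\newcommand{\te}[1]{\mathrm{e}^{#1}}

\begin{document}
\title{A short proof of stability for a L\'evy fluid queue\\ with input and workload regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Palmowski, Vlasiou and Zwart showed that the embedded Markov chain of a regulated L\'evy fluid queue converges in total variation. The input is one of two non-monotone spectrally positive L\'evy processes with finite means, and large workloads always select the same one. The workload corrections have a random affine bound that either contracts or yields a negative drift, with finite logarithmic or first moments respectively. We prove this theorem from the strong law of large numbers and a contraction argument of a few lines, without Lyapounov functions, return times or the theory of Harris chains. Separately, we derive an amended form of their tail asymptotics for non-lattice convolution equivalent jumps, under an exponential moment bound and a joint tail condition on the corrections.
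\end{abstract}

\section{Introduction}

This paper concerns the storage system of Palmowski, Vlasiou and Zwart~\cite{pvz}. Its workload moves as a reflected L\'evy process and is inspected at Poisson epochs. At each inspection a controller resets the workload and selects one of two input processes, and may take into account the extremes reached since the last inspection. The basic result on this model is the stability theorem \cite[Th.~4.1]{pvz}, which supplies the steady state studied in the rest of that paper. Our aim is a simpler proof of it, under the same assumptions; see Theorem~\ref{main}.

The proof in \cite{pvz} bounds return times with a Lyapounov function, a different one for each of the two stability conditions. It then minorises the two-step kernel and invokes the ergodic theorem for Harris chains, which in turn rests on regeneration and renewal theory. For a single input process, Palmowski and Vlasiou \cite[Th.~3.1]{pv26}, following \cite{pv11}, sketch a proof that dominates the workload by a reflected affine recursion and again concludes by Harris recurrence. Boxma, Kella and Perry~\cite{bkp} treat proportional corrections by backward iteration. They use the monotonicity of their model, which the present one lacks.

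The observation behind our proof is that returns need not be studied at all. The dominating recursion forgets its initial value, so at a late fixed time the workload is below a level $r$ with probability close to one, where $r$ does not depend on the initial law. At the same fixed time, with probability bounded away from zero, the workload is high enough to determine the next input. These two events must overlap, and one further cycle gives all the laws a common component. Subtracting it yields existence, uniqueness and convergence at once.

The ingredients have well-known sources. The comparison adapts that of \cite{pv11,pv26}, and backward iteration goes back to Loynes~\cite{loynes} and Letac~\cite{letac}. Erasing the past by visiting zero and then the upper threshold is the idea of \cite{pvz}. The subtraction is Doeblin's argument, in a form close to the lower-bound theorem of Lasota and Yorke~\cite{ly}; see also Gerlach and Gl\"uck~\cite{gg}. We use no result of these papers.

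Section~\ref{s:model} sets up the chain and Section~\ref{s:prelim} records two elementary facts. Section~\ref{s:embedded} contains the theorem and its proof, and Section~\ref{s:example} shows why the input needs a moment condition. Section~\ref{s:tail}, which is independent of the stability proof, treats an amended version of the principal tail result \cite[Th.~6.1]{pvz}.

\section{Model description}\label{s:model}

Let $X_0$ and $X_1$ be L\'evy processes without negative jumps, started at $0$, such that neither $X_i$ nor $-X_i$ is a subordinator. Let $e_q$ be an independent exponential time with rate $q>0$, and put $\underline X_i(t)=\inf_{s\leqslant t}X_i(s)$. In environment $i$, the workload started at $x\geqslant0$ is
\begin{equation}\label{refl}
Y_i^x(t)=X_i(t)+\max\{x,-\underline X_i(t)\}=\max\{x+X_i(t),Y_i(t)\},\qquad Y_i:=X_i-\underline X_i .
\end{equation}
Given thresholds $K\leqslant\infty$ and $L$, a cycle started from $(x,i)$ ends in the state
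\[
\Psi(x,i)=\Bigl(Y_i^x(e_q),\ \mathbf 1\bigl(\sup_{t<e_q}Y_i^x(t)\geqslant K\bigr),\ \mathbf 1\bigl(\inf_{t<e_q}Y_i^x(t)\leqslant L\bigr),\ i\Bigr).
\]
The controller is a measurable random map $F=(F^{(1)},F^{(2)})$ from $[0,\infty)\times\{0,1\}^3$ to $[0,\infty)\times\{0,1\}$. The states $W_n=(U_n,J_n)$ seen just before the inspections, with $U_n$ the workload, satisfy
\[
W_{n+1}=\Psi_n(F_n(W_n)),
\]
where the $\Psi_n$ and $F_n$ are copies of $\Psi$ and $F$, independent of each other and of $W_0$. We write $Q$ for the kernel of this chain and $P_\mu$ for probability when $W_0$ has law $\mu$. A family $\cM$ of laws is \emph{tight} if $\sup_{\mu\in\cM}P_\mu(U_0>r)\to0$ as $r\to\infty$.

\section{Preliminaries on L\'evy processes}\label{s:prelim}

Since $X_i$ is not a subordinator, $P(X_i(h)\leqslant-\delta)>0$ for some $h,\delta>0$, and a run of such increments reaches any depth. The same applies to $-X_i$. Thus for every finite $a$ there are $s,t>0$ with
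\begin{equation}\label{reach}
P(X_i(s)\leqslant -a)>0,\qquad P(X_i(t)\geqslant a)>0 .
\end{equation}

As there are no negative jumps, the strong Markov property shows that $-\underline X_i(e_q)$ is memoryless. It is therefore exponential, with some rate $\Phi_i\in(0,\infty)$; see \cite[Cor.~VII.2]{bertoin}. If the drift $m_i=E X_i(1)$ is finite, it follows that
\begin{equation}\label{means}
EX_i(e_q)=m_i/q,\qquad EY_i(e_q)=m_i/q+1/\Phi_i<\infty .
\end{equation}

\section{Equilibrium distribution of the embedded process}\label{s:embedded}

Let $\led$ denote stochastic order. As in \cite{pvz}, suppose that there are a constant $M>0$ and finite random variables $A,B,D$ such that, for all $\bar j\in\{0,1\}^3$,
\begin{equation}\label{ass}
\begin{aligned}
&F^{(1)}(u,\bar j)\led Au+B\quad\text{and}\quad F^{(2)}(u,\bar j)=0 &&\text{for } u\geqslant M,\\
&F^{(1)}(u,\bar j)\led D &&\text{for } u\leqslant M.
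\end{aligned}
\end{equation}
Since $F^{(1)}\geqslant0$, necessarily $A,D\geqslant0$ a.s. The variable $B$ may be negative and may depend on $A$. We write $\log^+y=\log\max\{y,1\}$ and allow $E\log A=-\infty$.

\begin{theorem}[{\cite[Th.~4.1]{pvz}}]\label{main}
Let the drifts $m_0,m_1$ be finite, and assume \eqref{ass} and one of the following:
\begin{enumerate}
\item $E\log A<0$, $E\log^+D<\infty$ and $E\log^+B<\infty$;
\item $A=1$, $ED<\infty$ and $EB+m_0/q<0$.
\end{enumerate}
Then the chain has a unique stationary law, and the law of $(U_n,J_n)$ converges to it in total variation from every initial law.
\end{theorem}

\begin{proof}
\emph{Step 1: an upper bound.} We find a finite random variable $Z$ such that, for every tight family $\cM$,
\begin{equation}\label{upper}
\{\mu Q^n:\mu\in\cM,\ n\geqslant0\}\text{ is tight},\qquad
\limsup_{n\to\infty}\sup_{\mu\in\cM}P_\mu(U_n>r)\leqslant P(Z\geqslant r)\quad\text{for all }r.
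\end{equation}
Take $(A,B,D)$ independent of $(X_0,X_1,e_q)$ and set
\[
G(u)=\max\{Au+C,H\},\qquad C=B+X_0(e_q),\qquad H=D+Y_0(e_q)+Y_1(e_q).
\]
Given $W_0=(u,\bar j)$, \eqref{refl} and \eqref{ass} show that $U_1\led\max\{Au+C,Y_0(e_q)\}$ if $u\geqslant M$, and $U_1\led H$ otherwise. In both cases $U_1\led G(u)$.

Let $G_k$, with coefficients $(A_k,C_k,H_k)$, be i.i.d.\ copies of $G$. Let $\xi$ be independent of them, with tail $r\mapsto\sup_{\mu\in\cM}P_\mu(U_0>r)$; it is finite by tightness. Since $G$ is nondecreasing, induction gives, under every $P_\mu$ with $\mu\in\cM$,
\[
U_n\led\xi_n:=G_1\circ\dots\circ G_n(\xi)=\max\Bigl\{T_n+\Lambda_n\xi,\ \max_{0\leqslant k<n}(T_k+\Lambda_kH_{k+1})\Bigr\},
\]
where $\Lambda_k=A_1\cdots A_k$ and $T_k=\sum_{l=1}^k\Lambda_{l-1}C_l$. Put $Z=\sup_{k\geqslant0}(T_k+\Lambda_kH_{k+1})$, and note that $T_n\leqslant Z$. By the strong law and the Borel--Cantelli lemma, the following hold a.s.
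\begin{itemize}
\item Under condition 1, there is $c>0$ with $\Lambda_k\leqslant\te{-ck}$ and $C_k,H_k\leqslant\te{ck/2}$ for all large $k$. So $Z<\infty$ and $\Lambda_n\xi\to0$.
\item Under condition 2, $\Lambda_k=1$, $T_k/k\to EB+m_0/q<0$ and $H_k/k\to0$. So $Z<\infty$ and $T_n+\xi\to-\infty$.
\end{itemize}
The required moments of $C$ and $H$ come from \eqref{means}. In either case $\limsup_n\xi_n\leqslant Z<\infty$. Hence $\sup_n\xi_n<\infty$, which gives the first part of \eqref{upper}, and Fatou's lemma gives the second.

\medskip
\emph{Step 2: a common component.} We find a measure $\nu$ of mass $\epsilon\in(0,1)$ such that every tight family $\cM$ admits an $N$ with
\begin{equation}\label{lower}
\mu Q^N\geqslant\nu\qquad\text{for all }\mu\in\cM.
\end{equation}
Let $p=\min_iP(Y_i(e_q)\geqslant M)$. This is positive by \eqref{reach}, since $Y_i(e_q)\geqslant X_i(e_q)-X_i(e_q-t)$ when $e_q>t$. Fix $r\geqslant M$ with $P(Z\geqslant r)<p/2$, and $b>0$ with $P(Ar+B\leqslant b)\geqslant1/2$. These constants do not depend on $\cM$.

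Because $Y_i^x\geqslant Y_i$, we have $P_\mu(U_n\geqslant M)\geqslant p$ for all $\mu$ and all $n\geqslant1$. By \eqref{upper} there is therefore an $n$ with $P_\mu(M\leqslant U_n\leqslant r)\geqslant p/2$ for all $\mu\in\cM$. Then \eqref{ass} gives
\[
P_\mu\bigl(F_n(W_n)\in[0,b]\times\{0\}\bigr)\geqslant p/4,\qquad\mu\in\cM .
\]
By \eqref{reach}, we can fix $s,t>0$ such that
\[
\Gamma=\{X_0(s)\leqslant-b,\ \ X_0(s+t)-X_0(s)\geqslant K,\ \ e_q>s+t\}
\]
has positive probability. On $\Gamma$, each path $Y_0^x$ with $x\leqslant b$ visits $0$ by time $s$, equals $Y_0$ from time $s$ on, and is at least $K$ at time $s+t$. (If $K=\infty$, omit the requirements involving $K$; the corresponding indicator is always $0$.) Thus $\Psi(x,0)=\Psi(0,0)$ on $\Gamma$ for all $x\leqslant b$. As $\Psi_n$ is independent of $F_n(W_n)$, \eqref{lower} holds with $N=n+1$ and $\nu=\frac p4P(\Psi(0,0)\in\cdot\,;\Gamma)$.

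\medskip
\emph{Step 3: subtraction.} For a nonempty tight family $\cM$, let
\[
d(\cM)=\lim_{n\to\infty}\ \sup_{\mu,\mu'\in\cM}\|\mu Q^n-\mu'Q^n\|\leqslant2 .
\]
The limit exists because $Q$ does not increase the total variation norm. Let $d^*$ be the supremum of $d(\cM)$ over all such families. By \eqref{lower} and \eqref{upper},
\[
\cM'=\{(\mu Q^N-\nu)/(1-\epsilon):\mu\in\cM\}
\]
is again a tight family of probability laws. Since $\nu$ cancels in differences, $d(\cM)=(1-\epsilon)d(\cM')$. Hence $d^*\leqslant(1-\epsilon)d^*$, that is, $d^*=0$.

For any $\mu$, the family $\{\mu Q^k:k\geqslant0\}$ is tight by \eqref{upper}, and the vanishing of $d$ on it says that $(\mu Q^n)$ is Cauchy in total variation. Its limit is stationary by the continuity of $Q$. Finally, $d(\{\mu,\mu'\})=0$ shows that the limit is the same for all initial laws, which also gives uniqueness.
\end{proof}

\begin{remark}
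In \cite{pvz} the drifts $m_i$ are introduced without comment on their finiteness. Under condition 1, the proof above uses only $E\log^+Y_i(e_q)<\infty$, or equivalently $E\log^+X_i(e_q)<\infty$, for $i=0,1$. The Lyapounov estimate of \cite{pvz} needs such a logarithmic moment as well, and the next section shows that it cannot simply be dropped.
\end{remark}

\section{Example: a TCP-like control}\label{s:example}

Let $F(u,\bar j)=(\delta u,0)$ with $0<\delta<1$. Then \eqref{ass} and condition 1 hold with $A=\delta$, $B=0$ and $D=M$. By \eqref{refl}, $U_n$ is stochastically at least $\sum_{k=0}^{n-1}\delta^k\chi_k$, where the $\chi_k$ are i.i.d.\ copies of $X_0(e_q)$. Their negative parts are integrable, so they contribute a convergent series. If $E\log^+X_0(e_q)=\infty$, then $\delta^k\chi_k>1$ infinitely often by the Borel--Cantelli lemma, and $U_n\to\infty$ in probability.

\section{Tail behaviour}\label{s:tail}

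For $\alpha\geqslant0$, a distribution $\Theta$ with tail $\bar\Theta$ belongs to $\mathcal S^{(\alpha)}$ if, as $t\to\infty$ through the reals,
\[
\frac{\bar\Theta(t-y)}{\bar\Theta(t)}\to\te{\alpha y}\quad\text{for all }y,\qquad
\frac{\overline{\Theta*\Theta}(t)}{\bar\Theta(t)}\to2\int\te{\alpha y}\,\Theta(\mathrm dy)<\infty .
\]
A L\'evy measure belongs to $\mathcal S^{(\alpha)}$ if its normalised restriction to $(1,\infty)$ does. We use two standard properties; see \cite[Sec.~5]{pakes}. Let $\Theta\in\mathcal S^{(\alpha)}$, and let $\chi_1,\chi_2,\dots$ be independent real random variables with $P(\chi_l>t)/\bar\Theta(t)\to c_l\in[0,\infty)$. Then
\begin{equation}\label{sum}
P(\chi_1+\chi_2>t)/\bar\Theta(t)\to c_1E\te{\alpha\chi_2}+c_2E\te{\alpha\chi_1}.
\end{equation}
If the $\chi_l$ are also identically distributed, $c_1>0$ and $\theta>\max\{1,E\te{\alpha\chi_1}\}$, then Kesten's bound $P(\chi_1+\dots+\chi_n>t)\leqslant\mathrm{const}\cdot\theta^n\bar\Theta(t)$ holds for all $n$ and $t$. We also use the Wiener--Hopf independence of $Y_i(e_q)$ and $\underline X_i(e_q)$ \cite[Th.~VI.5]{bertoin}.

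Let $W=(U,J)$ have a stationary law and put $(R,I)=F(W)$, with $F$ independent of $W$. Write $\Pi_i$ for the L\'evy measure of $X_i$ and $\bar\Pi_i(t)=\Pi_i((t,\infty))$.

\begin{theorem}\label{tail}
For $i=0,1$, suppose that $\Pi_i\in\mathcal S^{(\alpha_i)}$, that $\kappa_i:=\log E\te{\alpha_iX_i(1)}<q$, and that $P(R>t,I=i)/\bar\Pi_i(t)\to\gamma_i<\infty$. Then $P(U>t)\sim\sum_iD_i\bar\Pi_i(t)$, where
\[
D_i=\frac{q\gamma_i}{q-\kappa_i}+\frac{q}{(q-\kappa_i)^2}\,E\Bigl[\te{\alpha_iR}+\frac{\alpha_i}{\Phi_i}\te{-\Phi_iR};\,I=i\Bigr].
\]
\end{theorem}

\begin{proof}
An environment with $P(I=i)=0$ contributes to neither side. Fix $i$ with $P(I=i)>0$ and drop the subscript.

Let $\lambda=\bar\Pi(1)$ and $\rho=\lambda/(q+\lambda)$. Splitting the path at its jumps larger than $1$ gives
\[
X(e_q)\stackrel{\mathcal D}{=}\zeta_0+\sum_{k=1}^N(\eta_k+\zeta_k),\qquad P(N=n)=(1-\rho)\rho^n,
\]
with all variables independent. Here the $\eta_k$ are the large jumps, and each $\zeta_k$ is the increment of the remaining process over an exponential time of rate $q+\lambda$. Put $h=E\te{\alpha\eta_1}$. The cumulant function of the remaining process is finite and continuous, and equals $\kappa-\lambda(h-1)<q$ at $\alpha$. So $\zeta_0$ has an exponential moment of order larger than $\alpha$. Since $\bar\Pi(t)=\te{-\alpha t+o(t)}$, this implies $P(\zeta_0>t)=o(\bar\Pi(t))$. Moreover $a:=E\te{\alpha\zeta_0}=(q+\lambda)/(q-\kappa+\lambda h)$ satisfies $\rho ah<1$. By \eqref{sum} and Kesten's bound, $f(t):=P(X(e_q)>t)$ satisfies
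\[
\frac{f(t)}{\bar\Pi(t)}\to\frac{a^2}{\lambda}\sum_{n\geqslant1}(1-\rho)\rho^n\,n(ah)^{n-1}=\frac q{(q-\kappa)^2}.
\]

Write $Y=Y(e_q)$ and $e_\Phi=-\underline X(e_q)$. As $X(e_q)=Y-e_\Phi$ with independent terms, we have $f(t)=\int_0^\infty\Phi\te{-\Phi y}P(Y>t+y)\,\mathrm dy$. Hence, for $\delta>0$,
\[
P(Y>t+\delta)\leqslant\frac{f(t)-\te{-\Phi\delta}f(t+\delta)}{1-\te{-\Phi\delta}}\leqslant P(Y>t).
\]
Dividing by $f(t)$ and letting $t\to\infty$ and then $\delta\downarrow0$ gives $P(Y>t)\sim(1+\alpha/\Phi)f(t)$. Independence also gives $E\te{\alpha Y}=(1+\alpha/\Phi)\,q/(q-\kappa)$.

By \eqref{refl}, given $I=i$, the workload at the next inspection is the independent sum $Y+(R-e_\Phi)^+$, a decomposition that also appears in \cite{pv11,bkp}. By \eqref{sum} and direct integration, respectively,
\[
\frac{P(R-e_\Phi>t,\,I=i)}{\bar\Pi(t)}\to\frac{\gamma\Phi}{\Phi+\alpha},\qquad
E\te{\alpha(x-e_\Phi)^+}=\frac{\Phi\te{\alpha x}+\alpha\te{-\Phi x}}{\Phi+\alpha}\quad(x\geqslant0).
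\]
One more application of \eqref{sum} yields $P(Y+(R-e_\Phi)^+>t,\,I=i)\sim D_i\bar\Pi(t)$. Summing over $i$ and using stationarity completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{tail} is not a literal restatement of \cite[Th.~6.1]{pvz}. It omits the lattice case with $\alpha_i>0$, and its constant has expectations on $\{I=i\}$ in place of products of unconditional expectations and probabilities. Its hypothesis concerns the joint law of $(R,I)$. In \cite{pvz} the corrections are instead dominated by a variable $F_*$, with $P(F^{(1)}(w)>t)/\bar\Pi_i(t)$ and $P(F_*>t)/\bar\Pi_i(t)$ both tending to $c_i$ for every state $w$. By dominated convergence, this gives our hypothesis with $\gamma_i=c_iP(I=i)$, provided that the two coordinates of $F(w)$ are independent for each $w$. That is so in the examples of \cite[Secs.~2 and 5]{pvz}, where $F^{(2)}$ is deterministic. For a single environment, the constant agrees with that of \cite{pv11}.
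\end{remark}

\end{document}
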